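# Sinusoidal extremum seeking for arbitrarily time-varying smooth strongly convex costs: step-size rules and near-optimal regret for almost every frequency

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies extremum seeking with vanishing gains and a sinusoidal dither of fixed frequency. The cost is a static map that is uniformly smooth and strongly convex on a cube, and its dependence on time is only bounded and measurable. We give a step-size rule such that, for every such cost and almost every frequency, the regret up to time $T$, including control energy, is at most $\sqrt T$ times a power of $\ln T$. No causal controller, randomized or not, achieves a smaller exponent in the worst case. For a fixed cost with an interior minimizer, we also show that monotone vanishing gains reject each bounded measurement disturbance at almost every frequency if and only if they satisfy the Kiefer–Wolfowitz conditions.**

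## I. Introduction

Extremum seeking minimizes an unknown cost by adding a dither to the input and correlating the measured cost with it [2]–[4]. With constant gains, the input generally reaches only a neighborhood of the minimizer. Grushkovskaya and Ebenbauer [1] obtained asymptotic convergence for the Lie bracket scheme

$$\dot x=\gamma(t)\sum_{j=1}^n\sqrt{2j\omega}\,\big(F_{1j}(y)\cos j\omega t+F_{2j}(y)\sin j\omega t\big)e_j . \tag{1}$$

Here $y=J(x)$, the $C^1$ functions $F_{ij}$ satisfy $F_{1j}F_{2j}'-F_{2j}F_{1j}'=-1$, the frequency $\omega$ is large, and $\gamma$ is a decreasing gain with

$$\text{(P1)}\ \int^\infty\gamma^2dt=\infty,\qquad \text{(P2)}\ \int^\infty\max\{\gamma^3,|\gamma'|\}\,dt<\infty .$$

They proposed such schemes as deterministic alternatives to stochastic approximation, and left open the cases of disturbances and of time-varying costs [1, Remark 4].

In these two cases, methods with random perturbations have much stronger guarantees. They converge under almost arbitrary measurement noise [5]–[7]. They also compete with the best constant input when a convex cost changes arbitrarily at every step [8]. For smooth strongly convex costs, their regret is of order $\sqrt T$ up to logarithms [9], [10], and this order is optimal [11]. These results rely on drawing a fresh random perturbation at every step.

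The results for sinusoidal dithers restrict the environment instead. Time-varying costs are treated under bounds on time derivatives and with a sufficiently fast dither [12], [13]. Disturbances are assumed to be small [14] or to follow a stochastic model [15]. The fast rates in [16] concern exact measurements of a fixed cost. The deterministic analysis in [17] gives a joint condition on the noise and the perturbation, which then has to be verified.

The main contribution of this paper is that, for sufficiently smooth strongly convex costs, a periodic dither of generic frequency can replace the random perturbations. We prove a regret bound of order $\sqrt T$ up to logarithms (Theorem 1) and a lower bound with the same exponent (Theorem 2). The input also follows the gradient flow of the time-varying cost (Theorem 3). No continuity in time, stochastic model or large frequency is required. To our knowledge, these are the first results of this kind for a periodic dither. Finally, we find the exact step-size rule for bounded disturbances (Theorem 4). The single gain in (1) cannot satisfy it.

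The difficulty is that the state depends on the frequency, so no martingale argument is available. We combine the Carleson–Hunt theorem [19] with a dyadic estimate that holds along every path. This estimate uses ideas from Young integration [20] and from variational bounds for Fourier sums [21]. Almost-everywhere Fourier estimates were applied to linear differential equations in [22], and variation bounds for reflected paths are studied in [23]. The regret proof starts from the usual inequality for online gradient descent [24], and the lower bound adapts the idea of [11].

*Notations:* $e_j$ is the $j$-th unit vector, $\nabla$ acts on $x$, and $N_K(v)$ is the normal cone of $K$ at $v$. For a function $f$ on $K$, $\|f\|_{\rm Lip}$ is its supremum norm plus its Lipschitz constant. For a path $X$,

$$\operatorname{osc}_IX=\sup_{s,t\in I}\|X(t)-X(s)\|,\qquad [X]_I=\sup\Big(\sum_i\|X(s_i')-X(s_i)\|^2\Big)^{1/2},$$

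where the last supremum is over non-overlapping intervals $[s_i,s_i']\subset I$. The seminorm $[X]_I$ is at most the total variation, and it is unchanged if increments are replaced by oscillations. Integration by parts gives

$$\Big\|\int_I\varphi\,\dot X\,dt\Big\|\le\Big(\sup_I\|\varphi\|+\int_I\|\dot\varphi\|\,dt\Big)\operatorname{osc}_IX. \tag{2}$$

## II. Main results

### A. Problem statement and extremum seeking algorithm

Let $K=[-R,R]^n$ and $D=[-R-2,R+2]^n$. For $t\ge1$, the controller chooses $x(t)$ and measures only $y(t)=J(x(t),t)$. Measurement disturbances are included in $J$.

*Assumption 1 (Regularity):* There are an integer $m>n/2+2$ and $L>0$ such that $\|J(\cdot,t)\|_{C^m(D)}\le L$ for all $t$. For each $x$, the function $J(x,\cdot)$ is measurable.

*Assumption 2 (Convexity):* There is $\mu>0$ such that $\nabla^2J(x,t)\succeq\mu I$ for all $x\in D$ and all $t$.

We consider the algorithm

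$$x=v+c(t)S(\omega t),\qquad \dot v\in-\eta(t)S(\omega t)\,y(t)-N_K(v), \tag{3}$$

with $S(\theta)=\sqrt2\,(\sin\theta,\sin2\theta,\dots,\sin n\theta)^\top$. The normal cone means that each $v_j$ is an integrator limited to $[-R,R]$. The input $x$ may leave $K$ by the dither amplitude.

A *step-size rule* is a pair of positive nonincreasing $C^1$ functions $c\le1$ and $\eta$ that tend to zero. We put $a=c\eta$.

For every $t_0\ge1$ and $v(t_0)\in K$, system (3) has a unique locally absolutely continuous solution on $[t_0,\infty)$ [25, Ch. III]. Almost everywhere, $\dot v_j$ equals either $-\eta S_jy$ or zero. We compare $v$ with the gradient flow

$$\dot z\in-a(t)\nabla J(z,t)-N_K(z),\qquad z(1)=0. \tag{4}$$

For solutions starting at $t_0=1$, the *regret* is

$$\mathcal R(T)=\int_1^T\big(J(x(t),t)+\|\dot x(t)\|^2\big)dt-\min_{u\in K}\int_1^TJ(u,t)\,dt .$$

The energy term charges for fast dithering, which would otherwise be free in continuous time.

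*Remark 1:* While $v$ is interior to $K$,

$$\dot x_j=\sqrt2\,\big(j\omega c\cos j\omega t+\dot c\sin j\omega t-\eta y\sin j\omega t\big).$$

Up to the term with $\dot c$ and constant factors, this is (1) with $F_{1j}=1$, $F_{2j}(y)=-y$ and a separate gain for each vector field. The case of [1] is $c=\eta=\gamma$.

### B. Regret and convergence properties

Throughout, the cost is fixed independently of $\omega$. The exceptional set of frequencies may depend on the cost, but not on the initial condition.

**Theorem 1:** *Let Assumptions 1 and 2 hold, and let*

$$c(t)=t^{-1/4},\qquad \eta(t)=\lambda t^{-3/4},\qquad \lambda\mu>1 .$$

*Denote by $\mathcal R^*(T,\omega)$ the supremum of $\mathcal R(T')$ over $T'\in[1,T]$ and $v(1)\in K$. Then, for every $\bar\omega>0$,*

$$\int_0^{\bar\omega}\mathcal R^*(T,\omega)\,d\omega\le C\sqrt T\,\ln^3T\qquad\text{for all }T\ge2,$$

*where $C$ depends only on $n,m,R,L,\mu,\lambda,\bar\omega$. Moreover, $\mathcal R^*(T,\omega)=o(\sqrt T\ln^5T)$ for almost every $\omega>0$.*

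For the lower bound, a *controller* is any rule that draws a random seed, chooses $x(1)\in D$ from the seed, and computes $\dot x(t)$ from the seed and the measurements up to time $t$. We require well-posedness for the costs

$$J(x,t)=\tfrac12\|x-x^*\|^2+d(t),\qquad d\text{ continuous}. \tag{5}$$

That is, the closed loop has a unique solution, $\dot x\in L^2_{\rm loc}$, and the solution is measurable in $d$ and the seed and causal in $d$. Algorithm (3) with a random $\omega$ is an example.

**Theorem 2:** *There is $T_0=T_0(R)$ such that, for every controller and every $T\ge T_0$, some cost* (5) *with $x^*\in K$ and $|d|\le1$ gives*

$$\mathbb E\,\mathcal R(T)\ge\tfrac1{256}\sqrt{T/\ln T}.$$

These costs satisfy Assumptions 1 and 2 with $\mu=1$ and with $L$ independent of $T$. Thus Theorem 1 is optimal in $T$ up to logarithms. We make no such claim about the dependence on $n$.

*Remark 2:* "Almost every" cannot be replaced by "every". Given $\omega$ and $x^*\in K$ with $x^*\ne v(1)$, take $d(t)=-\frac12\|v(1)+c(t)S(\omega t)-x^*\|^2$ in (5). Then $y\equiv0$, the state $v$ never moves, and the regret grows linearly.

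**Theorem 3:** *Let Assumptions 1 and 2 hold, and let the step-size rule satisfy*

$$\inf_{t\ge1}t\,a(t)>0,\qquad \int_1^\infty\eta^2(t)\ln^2t\,dt<\infty .$$

*Then, for almost every $\omega>0$, every solution of* (3) *satisfies $\|x(t)-z(t)\|\to0$. If $c=t^{-\kappa}$ and $a=\lambda/t$, with $0<\kappa<1/2$ and $\lambda>0$, the exceptional frequencies form a set of Hausdorff dimension at most $2\kappa$.*

**Corollary 1:** *Under the conditions of Theorem 3, the following holds for almost every $\omega$.*

*(a) If $x^*(t)\in K$ is locally absolutely continuous, $\nabla J(x^*(t),t)=0$ and $\|\dot x^*(t)\|=o(a(t))$, then $\|x(t)-x^*(t)\|\to0$.*

*(b) If $a=\lambda/t$, $x^*\in K$ and $\frac1t\int_1^t\nabla J(x^*,s)\,ds\to0$, then $x(t)\to x^*$.*

By Birkhoff's theorem, (b) applies to almost every realization of a stationary ergodic random cost that satisfies Assumptions 1 and 2 and whose mean has an interior minimizer. No mixing condition is needed.

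For additive disturbances we obtain an exact rule, and two derivatives suffice.

**Theorem 4:** *Let $J(x,t)=J_0(x)+d(t)$, where $J_0\in C^2(D)$ is strongly convex and has its minimizer $x^*$ in the interior of $K$. For any step-size rule, the following are equivalent.*

*(i) The rule satisfies*

$$\text{(R1)}\ \int_1^\infty c\,\eta\,dt=\infty,\qquad\text{(R2)}\ \int_1^\infty\eta^2dt<\infty .$$

*(ii) For each bounded measurable $d$ and almost every $\omega>0$, all solutions of* (3)*, from all initial times, satisfy $x(t)\to x^*$.*

*Under (i), the conclusion holds whenever $\int_1^\infty\eta^2d^2dt<\infty$. If* (R2) *fails, then for each $\delta>0$ there is a single disturbance with $|d|\le\delta$ for which no solution converges to $x^*$, at any frequency $\omega>0$.*

Since $\eta=a/c$, (R1) and (R2) are the conditions $\sum a_k=\infty$ and $\sum(a_k/c_k)^2<\infty$ of Kiefer and Wolfowitz [18]. For $c=\eta$ they contradict each other. The same obstruction applies to all schemes (1).

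**Corollary 2:** *Consider* (1) *with $y=J_0(x)+d(t)$, where $J_0$ is continuous, and let $\gamma>0$ be decreasing and satisfy* (P1)*,* (P2)*. Given $x^*$, for every sufficiently small $\delta>0$ there is a disturbance with $|d|\le\delta$ for which no solution converges to $x^*$, at any $\omega>0$.*

*Remark 3:* For $c=t^{-p}$ and $\eta=\lambda t^{-q}$ with $p,q>0$, the conditions of Theorems 3 and 4 both read $p+q\le1$, $q>1/2$. For general gains, Theorem 3 assumes more than (R1) and (R2), and we do not determine the exact rule for its class of costs.

### C. Auxiliary estimates

Fix $\Omega=(0,\bar\omega]$. In this subsection and the next, the constants $C$ do not depend on $\omega\in\Omega$, on time or on the solution.

**Lemma 1:** *Let $\dot v\in\dot Y-N_K(v)$ and $\dot w\in\dot Z-N_K(w)$ on $I=[s,t]$. Put $p=v-w$, $X=Y-Z$ and $q=\dot X-\dot p$. Then $\langle p,q\rangle\ge0$ almost everywhere, and*

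$$\|p(t)\|\le\|p(s)\|+\sqrt n\operatorname{osc}_IX,\qquad \int_I\langle p,q\rangle\le2\|p(s)\|^2+2n[X]_I^2,\qquad [v]_I\le\sqrt n\,[Y]_I .$$

*Proof:* The normal cone of a cube is monotone in each coordinate, so $p_iq_i\ge0$. Let $U\subset I$ be a maximal interval on which $p_i\ne0$, with left endpoint $s'$. Multiplying $\dot p_i+q_i=\dot X_i$ by the sign of $p_i$ and integrating gives

$$|p_i(\tau)|+\int_{s'}^\tau|q_i|\le|p_i(s')|+\operatorname{osc}_UX,\qquad\tau\in U.$$

Here $p_i(s')=0$ unless $s'=s$, which proves the first estimate. The display also gives $\int_Up_iq_i\le(|p_i(s')|+\operatorname{osc}_UX)^2$. Summing over $U$ and $i$ proves the second estimate. For the third, apply the first on each subinterval $[s_i,s_i']$, with $Z=0$ and $w\equiv v(s_i)$. ∎

An *oscillating field with envelope* $b\in L^2_{\rm loc}$ is a scalar or vector function

$$F(v,t)=\sum_{0<|l|\le2n}f_l(v,t)e^{il\omega t},\qquad\|f_l(\cdot,t)\|_{C^{m-1}(K)}\le b(t),$$

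whose coefficients $f_l$ are measurable in $t$ and independent of $\omega$. For a compact interval $W$, let $\mathcal D_\ell$ be its partition into $2^\ell$ equal closed intervals. Define

$$M(I)=\sum_l\sup_{U\subset I}\Big\|\int_Uf_l(\cdot,t)e^{il\omega t}dt\Big\|_{\rm Lip},\qquad \rho(F,W)=\sum_{\ell=0}^\infty\Big(\sum_{I\in\mathcal D_\ell}M(I)^2\Big)^{1/2},$$

where $U$ runs over intervals. Both quantities depend on $\omega$, but not on any solution.

**Lemma 2:** $\displaystyle\int_\Omega\rho(F,W)^2d\omega\le C\ln^2(2+|W|)\int_Wb^2dt$.

*Proof:* The Carleson–Hunt theorem on the line [19] states that, for $f\in L^2(\mathbb R)$,

$$\int_{\mathbb R}\sup_{s<s'}\Big|\int_s^{s'}f(t)e^{i\omega t}dt\Big|^2d\omega\le C\int_{\mathbb R}|f|^2dt .$$

Expansion in an orthonormal basis extends it to functions with values in a separable Hilbert space. We use the Sobolev space $H^{m-1}(K)$, which embeds in $C^1(K)$ because $m-1>n/2+1$. This gives $\int_\Omega M(I)^2d\omega\le C\int_Ib^2$.

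By the Cauchy–Schwarz inequality, we also have $M(I)^2\le C|I|\int_Ib^2$ for every $\omega$. Hence the $\ell$-th term of $\rho$ has $L^2(\Omega)$-norm at most

$$C\|b\|_{L^2(W)}\min\{1,(2^{-\ell}|W|)^{1/2}\}.$$

Summation over $\ell$ completes the proof. ∎

The next estimate holds for every path, however it depends on $\omega$.

**Lemma 3:** *Let $v:W\to K$ be Lipschitz and $\dot E(t)=F(v(t),t)$. Then*

$$[E]_W\le\rho(F,W)\,(1+[v]_W).$$

*Proof:* Let $U=[s,s']\subset W$ with $s<s'$. For almost every $t\in U$, let $v_\ell(t)$ be the value of $v$ at the left endpoint of $U\cap I$, where $I\in\mathcal D_\ell$ contains $t$. Then $v_0\equiv v(s)$ and $v_\ell\to v$ uniformly.

The functions $v_{\ell+1}$ and $v_\ell$ differ only on sets $U\cap I^+$, where $I^+$ is the right half of an interval $I\in\mathcal D_\ell$ whose midpoint is interior to $U$. On such a set both functions are constant, and they differ by at most $\operatorname{osc}_Iv$. Telescoping in $\ell$ gives

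$$\|E(s')-E(s)\|\le M(I_U)+\sum_{I:\ \operatorname{mid}I\in(s,s')}M(I)\operatorname{osc}_Iv ,$$

where $I_U$ is the smallest dyadic interval containing $U$. The midpoint of $I_U$ is also interior to $U$.

In a family of non-overlapping intervals $U$, each midpoint is interior to at most one member. Therefore

$$[E]_W\le\Big(\sum_IM(I)^2\Big)^{1/2}+\sum_{\ell}\sum_{I\in\mathcal D_\ell}M(I)\operatorname{osc}_Iv .$$

The first term is at most $\rho$. The Cauchy–Schwarz inequality on each level bounds the second by $\rho\,[v]_W$. ∎

Taylor expansion of $J(v+cS,t)$ brings (3) into the form

$$\dot v\in-a\nabla J(v,t)+\dot P-N_K(v), \tag{6}$$

where

$$\dot P=F(v(t),t)+r(t),\qquad F=-\eta SJ-a(SS^\top-I)\nabla J,\qquad\|r\|\le Cac . \tag{7}$$

Both $S$ and $SS^\top-I$ are trigonometric polynomials with zero mean and degree at most $2n$. Under Assumption 1, $F$ is therefore an oscillating field with envelope $C\eta$. From now on, $F$ denotes this field.

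**Lemma 4:** *Let $W=[s,s']$ and $\int_Wa\le h$. The following holds with constants that also depend on $h$.*

*(i) Suppose that $\nabla^2J$ is bounded and Assumption 2 holds. Let $v$ solve* (6) *with any absolutely continuous $P$, and let $z$ solve* (6) *with $P=0$. Then, for $t\in W$,*

$$\|v(t)-z(t)\|\le e^{-\mu\int_s^ta}\|v(s)-z(s)\|+C\operatorname{osc}_WP .$$

*(ii) Under Assumption 1, let $v$ solve* (3) *and let $\rho(F,W)\le\rho_*:=1/(2\sqrt n)$. Then $[v]_W\le C$ and $[P]_W\le C(\rho(F,W)+c(s))$.*

*Proof:* (i) Let $w$ solve (6) with $P=0$ and $w(s)=v(s)$. By Lemma 1,

$$\|v(t)-w(t)\|\le\sqrt n\operatorname{osc}_WP+C\int_s^ta\|v-w\|.$$

Gronwall's inequality gives $\|v-w\|\le C\operatorname{osc}_WP$. Strong convexity and monotonicity of $N_K$ give $\frac d{dt}\|w-z\|^2\le-2\mu a\|w-z\|^2$. The claim follows by the triangle inequality.

(ii) Lemma 3 gives $[P]_W\le\rho(1+[v]_W)+Cc(s)$, and Lemma 1 gives $[v]_W\le\sqrt n\,(C+[P]_W)$. Since $[v]_W$ is finite and $\sqrt n\rho\le1/2$, both claims follow. ∎

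### D. Proof of Theorem 1

Here $a=\lambda/t$. Let $W_j=[2^j,2^{j+1}]$, so that $\int_{W_j}a=\lambda\ln2$.

The distance between $v$ and $z$ turns out to be of order $t^{-1/4}$ up to logarithms. Alone, this would only give a regret of order $T^{3/4}$. We improve on it by using that $z$ does not depend on $\omega$.

*a) Quantities depending on the frequency:* Extend $z$ by zero to $[0,1]$ and put

$$\bar z(t)=\frac1t\int_0^tz,\qquad V(t)=\int_0^t\|z-\bar z\|^2,\qquad g=\frac{z-\bar z}{\sqrt{1+V}} .$$

Then $\int_0^t\|g\|^2=\ln(1+V(t))\le\ln(1+Ct)$. For any constant $u$, we have

$$\frac d{dt}\big(t\|\bar z-u\|^2\big)=\|z-u\|^2-\|z-\bar z\|^2 .$$

Hence

$$V(T)\le V_u:=\int_0^T\|z-u\|^2dt . \tag{8}$$

The functions $g^\top F$ and $cS^\top\nabla J$ are oscillating fields with envelopes $C\eta\|g\|$ and $Cc$. Define

$$\rho_j=\rho(F,W_j),\qquad\rho_j'=\rho(g^\top F,W_j),\qquad\rho_j''=\rho(cS^\top\nabla J,W_j),$$

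$$\epsilon_j=\rho_j+2^{-j/4},\qquad\Lambda_N=\sum_{j=0}^N\big(2^{j/2}\epsilon_j+2^j\rho_j'+\rho_j''\big)\ge2^{N/4}.$$

By Lemma 2, the $L^2(\Omega)$-norms of $\rho_j$, $\rho_j'$, $\rho_j''$ are at most

$$C(j+1)2^{-j/4},\qquad C(j+1)^{3/2}2^{-3j/4},\qquad C(j+1)2^{j/4},$$

respectively. Thus

$$\int_\Omega\Lambda_N^2\,d\omega\le C(N+1)^32^{N/2}. \tag{9}$$

We will show that $\mathcal R(T)\le C\Lambda_N^2$ for all $\omega\in\Omega$, $v(1)\in K$ and $T\le2^{N+1}$.

*b) Distance to the gradient flow:* Call $j$ *good* if $\rho_j\le\rho_*$. For good $j$, Lemma 4 gives $[v]_{W_j}\le C$, $[P]_{W_j}\le C\epsilon_j$, and

$$\|v(t)-z(t)\|\le(2^j/t)^{\lambda\mu}\|v(2^j)-z(2^j)\|+C\epsilon_j,\qquad t\in W_j .$$

The last estimate also holds for the other $j$, since then $\epsilon_j>\rho_*$ and $K$ is bounded. Put $\Delta_j=\sup_{W_j}\|v-z\|$. Iterating and using $\epsilon_0\ge1$, we get $\Delta_j\le C\sum_{i\le j}2^{-\lambda\mu(j-i)}\epsilon_i$. As $\lambda\mu>1/2$,

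$$\sum_{j=0}^N2^j(\epsilon_j+\Delta_j)^2\le\Big(\sum_{j=0}^N2^{j/2}(\epsilon_j+\Delta_j)\Big)^2\le C\Lambda_N^2 . \tag{10}$$

*c) Regret on one interval:* Fix $u\in K$ and $T\le2^{N+1}$. Let $I_j=W_j\cap[1,T]$ and $\nu=(\lambda\mu-1)/2>0$. For nonempty $I_j$, define

$$\Theta_j=\int_{I_j}\Big(\lambda\big(J(x,t)-J(u,t)\big)+\nu\|v-u\|^2+\frac d{dt}\Big(\frac t2\|v-u\|^2\Big)\Big)dt .$$

We always have $\Theta_j\le C2^j$. Hence $\Theta_j\le C2^j\epsilon_j^2$ if $j$ is not good.

Now let $j$ be good. Elements of $N_K(v)$ have a nonnegative scalar product with $v-u$, and

$$\langle v-u,\nabla J(v,t)\rangle\ge J(v,t)-J(u,t)+\tfrac\mu2\|v-u\|^2 .$$

Therefore (6) implies

$$\Theta_j\le\lambda\int_{I_j}\big(J(x,t)-J(v,t)\big)dt+\int_{I_j}t\langle v-u,\dot P\rangle\,dt .$$

Since $J(x,t)-J(v,t)=cS^\top\nabla J(v,t)+O(c^2)$, Lemma 3 bounds the first term by $C(\rho_j''+2^{j/2})$. In the second term we write

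$$v-u=(v-z)+(z-\bar z)+(\bar z-u).$$

*d) Estimates of the three parts:* Apply Lemma 1 to $p=v-z$. Here $\dot X=\dot P-a(\nabla J(v,t)-\nabla J(z,t))$, so $[X]_{W_j}\le C(\epsilon_j+\Delta_j)$. Since $\dot X=\dot p+q$ and $\langle p,q\rangle\ge0$,

$$\begin{aligned}\int_{I_j}t\langle p,\dot P\rangle&=\int_{I_j}\Big(t\langle p,\dot p\rangle+t\langle p,q\rangle+\lambda\langle p,\nabla J(v,t)-\nabla J(z,t)\rangle\Big)\\&\le C2^j(\epsilon_j+\Delta_j)^2 .\end{aligned}$$

The three terms were bounded by integration by parts, by Lemma 1 and by the Hessian bound, respectively.

For the second part, use $z-\bar z=\sqrt{1+V}\,g$ and (7). Apply (2) with the increasing weight $t\sqrt{1+V(t)}$, and Lemma 3 to $g^\top F$. For the remainder, use $t\|r\|\le C2^{-j/4}$ and the Cauchy–Schwarz inequality. This gives

$$\int_{I_j}t\langle z-\bar z,\dot P\rangle\le C\sqrt{1+V(T)}\,\big(2^j\rho_j'+2^{j/4}\big).$$

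For the third part, note that $t(\bar z-u)=\int_0^t(z-u)$. The supremum and the total variation of this function on $I_j$ are at most $(2^{j+1}V_u)^{1/2}$. By (2),

$$\int_{I_j}t\langle\bar z-u,\dot P\rangle\le C\sqrt{V_u}\;2^{j/2}\epsilon_j .$$

*e) Summation:* By (8) and $\epsilon_j\ge2^{-j/4}$, steps c) and d) show that, for every $j$,

$$\Theta_j\le C2^j(\epsilon_j+\Delta_j)^2+C\sqrt{1+V_u}\,\big(2^{j/2}\epsilon_j+2^j\rho_j'+\rho_j''\big).$$

Put $Q=\int_1^T\|v-u\|^2dt$. By (10), $1+V_u\le2Q+C\Lambda_N^2$. Summing over $j$ and dropping the nonnegative boundary term at $T$, we obtain

$$\lambda\int_1^T\big(J(x,t)-J(u,t)\big)dt+\nu Q\le C\Lambda_N^2+C\Lambda_N\sqrt Q\le C\Lambda_N^2+\nu Q .$$

Moreover, $\|\dot x\|\le Ct^{-1/4}$, so the control energy is at most $C\sqrt T\le C\Lambda_N^2$. Since $u$ is arbitrary, $\mathcal R^*(2^{N+1},\omega)\le C\Lambda_N^2$. Together with (9), this proves the first assertion.

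Estimate (9) also shows that $\sum_{N\ge1}N^{-5}2^{-N/2}\Lambda_N^2$ is integrable over $\Omega$. Its terms therefore tend to zero almost everywhere. As $\bar\omega$ is arbitrary, the second assertion follows. ∎

### E. Proof of Theorem 2

*a) Two costs:* Let $\xi$ be the stationary Ornstein–Uhlenbeck process $\mathrm d\xi=-\xi\,\mathrm dt+\sqrt2\,\mathrm dB$, independent of the seed. Put

$$\sigma=\frac1{2\sqrt{\ln T}},\qquad\delta^2=\frac\sigma{\sqrt{10T}} .$$

Consider (5) with $d=\sigma\xi$ and $x^*=\pm\delta e_1$. For large $T$, both points lie in $K$. Also, $\max_{[1,T]}|d|\le1$ with probability at least $7/8$, because the law of the iterated logarithm gives $\limsup_{t\to\infty}|\xi(t)|/\sqrt{2\ln t}=1$.

Define

$$\ell_\pm(t)=\int_1^t\big(\|x\mp\delta e_1\|^2+\|\dot x\|^2\big),\qquad\ell_0=\tfrac12\delta^2(T-1).$$

Let $A_\pm$ be the set of pairs (noise path, seed) for which the closed loop with $x^*=\pm\delta e_1$ has $\ell_\pm(T)<\ell_0$. Any single path $x$ satisfies $\ell_+(T)+\ell_-(T)\ge4\ell_0$.

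*b) Change of measure:* Run the controller with $x^*=\delta e_1$. Let $\tau$ be the first time at which $\ell_+=\ell_0$, or $\tau=T$ if this does not happen by time $T$. Define $\tilde\xi=\xi+\psi$ by

$$\psi(1)=-\frac{2\delta}\sigma x_1(1),\qquad\dot\psi+\psi=-\frac{2\delta}\sigma(\dot x_1+x_1)\mathbf 1_{t\le\tau}.$$

On $A_+$ we have $\sigma\psi=-2\delta x_1$ throughout $[1,T]$. The cost with $x^*=-\delta e_1$ and noise $\tilde\xi$ then produces the same measurements along $x$. By uniqueness it produces the same path, so $(\tilde\xi,\text{seed})\notin A_-$.

Given the seed, Girsanov's theorem bounds the relative entropy of the law of $\tilde\xi$ with respect to that of $\xi$ by

$$\frac{2\delta^2x_1(1)^2}{\sigma^2}+\frac{\delta^2}{\sigma^2}\,\mathbb E\int_1^\tau(\dot x_1+x_1)^2dt\le o(1)+\frac{3\delta^2}{\sigma^2}(\ell_0+\delta^2T)\le o(1)+\frac9{20}.$$

The term $o(1)$ is uniform over controllers because $x(1)\in D$. For large $T$, Pinsker's inequality bounds the total variation distance by $1/2$. Hence $\mathbb P(A_+)+\mathbb P(A_-)\le3/2$.

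*c) Conclusion:* For one of the two signs, the event that $|d|\le1$ on $[1,T]$ and $\ell_\pm(T)\ge\ell_0$ has probability at least $1/8$. By Fubini's theorem, for some fixed path with $|d|\le1$, the same bound holds for the probability over the seed. Extend this path as a constant beyond $T$. Since $\mathcal R(T)\ge\ell_\pm(T)/2\ge0$, we get $\mathbb E\mathcal R(T)\ge\ell_0/16$. This exceeds $\frac1{256}\sqrt{T/\ln T}$ for large $T$. ∎

### F. Proof of Theorem 3 and Corollary 1

*a) Convergence:* Let $h=\ln2\cdot\inf_t ta(t)$. Partition $[1,\infty)$ into intervals $W_k=[s_k,s_{k+1}]$ with $\int_{W_k}a=h$. Then $|W_k|\le s_k$. For $\rho_k=\rho(F,W_k)$, Lemma 2 gives

$$\sum_k\int_\Omega\rho_k^2\,d\omega\le C\int_1^\infty\eta^2\ln^2(2+t)\,dt<\infty .$$

Thus $\rho_k\to0$ for almost every $\omega$. For such $\omega$, Lemma 4(ii) gives $\operatorname{osc}_{W_k}P\to0$ along every solution. Lemma 4(i) contracts the distance to $z$ by $e^{-\mu h}$ on each $W_k$, up to a vanishing error. Hence $v-z\to0$, and $x-z\to0$ because $c\to0$.

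*b) Exceptional frequencies:* Let $a=\lambda/t$ and $c=t^{-\kappa}$, and take $\bar\omega$ to be an integer. Then $W_k=[2^k,2^{k+1}]$ and

$$\int_\Omega\rho_k^2d\omega\le Ck^22^{(2\kappa-1)k},\qquad k\ge1 .$$

If $|\omega-\omega'|\le2^{-k}$, the factor $e^{il(\omega'-\omega)t}$ has total variation at most $2n$ on $W_k$. So (2) gives $\rho_k(\omega')\le(1+2n)\rho_k(\omega)$.

Divide $\Omega$ into intervals of length $2^{-k}$. By Chebyshev's inequality, at most $Ck^42^{2\kappa k}$ of them contain a point with $\rho_k>1/k$. An exceptional frequency lies in such an interval for infinitely many $k$. Since $\sum_kk^42^{(2\kappa-\beta)k}<\infty$ for every $\beta>2\kappa$, the dimension is at most $2\kappa$.

*c) Corollary 1:* In case (a), $x^*(t)$ solves (6) with $P=x^*$. In case (b), the constant $x^*$ solves (6) with $\dot P=a\nabla J(x^*,t)$. In both cases $\operatorname{osc}_{W_k}P\to0$, in the second case by (2). Lemma 4(i) gives $x^*-z\to0$, and Theorem 3 completes the proof. ∎

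### G. Proof of Theorem 4 and Corollary 2

*a) Sufficiency:* Assume (R2) and $\int\eta^2d^2<\infty$. Representation (6)–(7) holds with

$$\dot P=-\eta Sd-\eta SJ_0(v)-a(SS^\top-I)\nabla J_0(v)+r .$$

The primitives of $S(\omega t)$ and $SS^\top(\omega t)-I$ are bounded, and $\|\dot v\|\le C\eta(1+|d|)$. Apply (2) with the weights $\eta J_0(v)$ and $a\nabla J_0(v)$. For any interval $I\subset[s,\infty)$ on which the solution is defined,

$$\operatorname{osc}_IP\le\sup_{U\subset I}\Big\|\int_U\eta Sd\,dt\Big\|+C_\omega\Big(\eta(s)+\int_s^\infty\eta^2(1+|d|)\,dt\Big)+Cc(s)\int_Ia\,dt . \tag{11}$$

By Carleson's theorem, $\int_1^T\eta(t)d(t)S(\omega t)\,dt$ converges as $T\to\infty$ for almost every $\omega$. Under (R1), partition $[1,\infty)$ into intervals $W_k$ with $\int_{W_k}a=1$. Then (11) gives $\operatorname{osc}_{W_k}P\to0$. Lemma 4(i), with the constant solution $x^*$ in place of $z$, yields $x(t)\to x^*$.

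*b) Construction of the disturbance:* Suppose (R2) fails. Then $\int\eta=\infty$, so we can partition $[1,\infty)$ into intervals $I_k=[s_k,s_{k+1})$ with $\int_{I_k}\eta=1$. By monotonicity, $\eta\le1/|I_{k-1}|$ on $I_k$. Hence $\int_{I_k}\eta^2\le1/|I_{k-1}|$, and $\sum_k1/|I_k|=\infty$.

We can therefore choose numbers $\omega_k$ such that every $\omega>0$ satisfies

$$|\omega-\omega_k|\le\frac1{4|I_k|} \tag{12}$$

for infinitely many $k$. Indeed, finitely many of these frequency intervals cover $(0,1]$, finitely many further ones cover $(0,2]$, and so on. Define

$$d(t)=\delta\sin\Big(\omega_kt+2\pi\int_{s_k}^t\eta\Big),\qquad t\in I_k .$$

Fix $\omega>0$, a phase $\theta_0$, and $k$ satisfying (12). On $I_k$, write $d=\delta\sin(\omega t+\theta_0+\vartheta(t))$. Then $\vartheta$ equals a constant plus $2\pi\int_{s_k}^t\eta$, up to an error of at most $1/4$. Consequently, there is an interval $U_k\subset I_k$ with $\int_{U_k}\eta=1/8$ on which $\cos\vartheta\ge\cos(\pi/4+1/4)>1/2$. We have

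$$2d\sin(\omega t+\theta_0)=\delta\cos\vartheta-\delta\cos(2\omega t+2\theta_0+\vartheta).$$

The total variation of $\vartheta$ on $I_k$ is bounded independently of $k$. By (2), the last term, multiplied by $\eta$, has integral $O(\eta(s_k))$ over $U_k$. Thus, along the indices satisfying (12),

$$\int_{U_k}\eta\,d\,\sin(\omega t+\theta_0)\,dt\ge\frac\delta{32}-o(1). \tag{13}$$

*c) Necessity of (R2):* Suppose that $x(t)\to x^*$ under this disturbance. Then $v\to x^*$, so eventually $v$ is interior to $K$ and

$$\dot v_1=-\sqrt2\,\eta\sin\omega t\,\big(J_0(x^*)+o(1)+d\big).$$

The first two terms in the bracket contribute $o(1)$ to the integral over $U_k$. By (13), the increments of $v_1$ over the intervals $U_k$ do not tend to zero. This is a contradiction.

*d) Necessity of (R1):* Suppose (R2) holds and (R1) fails, and take $d=0$. For every $\omega$, Lemma 1 and (11) show that $\operatorname{osc}_{[t_0,\infty)}v\to0$ as $t_0\to\infty$, uniformly in $v(t_0)$. A solution starting sufficiently late at a fixed point other than $x^*$ therefore does not converge to $x^*$.

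*e) Corollary 2:* By (P2), $\gamma\to0$. By (P1), step b) applies with $\eta=\gamma$. Put $J^*=J_0(x^*)$. The condition on $F_{11},F_{21}$ implies

$$\big(F_{11}'(J^*),F_{21}'(J^*)\big)=A(\sin\theta_0,\cos\theta_0)$$

for some $A>0$ and $\theta_0$. If $x(t)\to x^*$, then

$$\dot x_1=\sqrt{2\omega}\,\gamma\,\Big(F_{11}(J^*)\cos\omega t+F_{21}(J^*)\sin\omega t+A\,d\sin(\omega t+\theta_0)+\zeta(t)\Big).$$

Here $\limsup_{t\to\infty}|\zeta(t)|\le A\delta/8$ if $\delta$ is small enough, independently of $\omega$. By (13), the increments of $x_1$ over $U_k$ are at least $\sqrt{2\omega}\,A\delta/64-o(1)$. This contradicts convergence. ∎

## III. Example

Let $n=1$, $K=[-2,2]$ and

$$J(x,t)=\tfrac12\big(x-\theta(t)\big)^2+d(t),$$

where $\theta$ and $d$ are measurable, $|\theta|\le1$, and $d$ is bounded. The rule $c=t^{-1/4}$, $\eta=2t^{-3/4}$ satisfies the conditions of Theorems 1 and 3, whatever the size of $d$. The gradient flow (4) is

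$$z(t)=\frac2{t^2}\int_1^ts\,\theta(s)\,ds .$$

For all frequencies outside a set of Hausdorff dimension at most $1/2$, the input $x(t)$ approaches this weighted mean of the past minimizers.

For instance, $\theta(t)=\sin t^2$ gives $z(t)=(\cos1-\cos t^2)/t^2$. Hence $x(t)$ tends to $0$, the minimizer of the time-averaged cost. In this case $\partial_tJ$ is unbounded, and the instantaneous minimizer eventually oscillates faster than any fixed dither.
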